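# Exactly Gaussian Tracking of an Isotropically Drifting Parameter: Optimal Bit Rate and Bursty Communication in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stochastic event trigger keeps a remote estimator in closed form because its silence has a Gaussian likelihood. Its packets, however, are real vectors, and its silence is motivated by a fixed cost per packet. This paper asks what happens when all messages are discrete, only their entropy is paid for, and the posterior must remain exactly Gaussian. Let the parameter obey $d\theta=\alpha\theta\,dt+dW$ in $\mathbb R^m$ with $\alpha\ge0$, and fix a mean square error $D$ per coordinate. We prove that the least rate over all clocked causal sensors is $mr_*+(\log m)/(2T_*)+O(1)$ as $m\to\infty$, where $r_*$ and $T_*>0$ come from an explicit scalar problem. One message every $T_*$ time units attains this rate. Conversely, every policy within $o(\log m)$ of the optimum must move the estimate in jumps of a prescribed size, at mean frequency $1/T_*$. For $\alpha>0$ and any fixed dimension, the rate exceeds the data-rate limit $m\alpha$ by $\Theta(1/\log D)$ as $D\to\infty$. For a constant parameter, we find the entropy needed to keep a fixed fraction of the Fisher information, up to $o(1)$ as $m\to\infty$.**

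***Index Terms*—Remote estimation, event-based communication, quantization, maximum likelihood estimation, data-rate theorem.**

## I. Introduction

Saving communication usually costs a remote estimator its simple form. Once Gaussian measurements are censored or quantized, the posterior is in general no longer Gaussian, and one has to approximate it or integrate numerically [3], [4].

Han, You, Xie, Wu and Shi [1], building on [2], avoid this loss by letting the sensor stay silent with probability $\exp(-\frac12\|x-\tau\|^2_{\Delta^{-1}})$. Silence then acts as a Gaussian observation, and the maximum likelihood estimator (MLE) and the Bayes estimator remain explicit. When the sensor does transmit, it sends a real vector. The authors count packets rather than bits, on the grounds that every packet carries a long header.

We ask whether the header is needed for this conclusion. Suppose that every message is a discrete symbol with a Gaussian likelihood, as silence is, and that only bits are paid for. Should the sensor still communicate intermittently?

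Without the Gaussian requirement, rate-distortion theory suggests that it should not. For our model the sequential rate-distortion bound is $\alpha+1/(2D)$ per coordinate, and in high dimension it is approached by ever more frequent and weaker updates [5]–[7]. Event-based sampling can beat this bound when timing information is free [8]. Here timing is paid for.

Exact Gaussianity has been studied in channel simulation. With shared randomness, a discrete message can produce exactly Gaussian noise [9], [10], but the posterior given the message and the seed need not be Gaussian. Without shared randomness, simulating a Gaussian channel of correlation $\varrho$ costs $G(\log\frac{1+\varrho}{1-\varrho})$ nats per coordinate, where
$$G(u):=\tfrac12\left(u+1-e^{-u}\right).\tag{1}$$
The upper bound is due to Yu and Tan [11] and the converse to Yu [12]. That problem is static and does not require Gaussian posteriors. We borrow two ideas from [11]–[13]: a mixture dominates each of its components pointwise, and an approximate random covering can be made exact by encoding its remainder separately.

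The contributions are as follows.

1) For an isotropically drifting parameter, we determine the least rate of exactly Gaussian tracking up to $O(1)$ as $m\to\infty$. The converse allows any clock, sensor memory and posterior covariances.
2) We prove that in high dimension every nearly optimal policy is bursty. The cause is a cost of $\frac12\log m$ nats per substantial update, which acts as a header.
3) For unstable drift in any fixed dimension, we show that the error grows exponentially in the reciprocal of the rate in excess of the data-rate limit [14].
4) For a constant parameter, we identify the logarithmic and constant terms of the cost of a closed-form MLE.

Section II states the problem. Section III treats a single symbol and the MLE. Section IV solves the scalar design problem, and Section V proves the main theorems. Examples and concluding remarks follow in Sections VI and VII.

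*Notations:* Logarithms are natural, $\mathsf H$ is entropy, $|\cdot|$ is the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $x^+=\max(x,0)$. Matrices are compared in the semidefinite order, and $\dagger$ is the pseudoinverse. The positive constants $c,C$ may change from line to line and never depend on $m$ or on the policy.

## II. Problem Statement

A *quantizer* is a countable family of measurable functions $\phi_j\ge0$ on $\mathbb R^m$ with sum one. On input $x$ it emits $Z=j$ with probability $\phi_j(x)$.

Let $X\sim\mathcal N(0,I)$ and $\pi_j=\mathbb E\phi_j(X)$, and omit symbols with $\pi_j=0$. We call the quantizer *Gaussian* if, for every $j$, the law of $X$ given $Z=j$ is some $\mathcal N(\mu_j,V_j)$. In that case $V_j>0$ and, almost everywhere,
$$\phi_j(x)=\pi_j(\det V_j)^{-1/2}\exp\left(\tfrac12|x|^2-\tfrac12\|x-\mu_j\|^2_{V_j^{-1}}\right).\tag{2}$$
By continuity the right side is at most one everywhere, so $V_j\le I$.

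The drifting parameter obeys
$$d\theta_t=\alpha\theta_t\,dt+dW_t,\qquad\theta_0=0,\tag{3}$$
where $\alpha\ge0$ and $W$ is a standard Brownian motion in $\mathbb R^m$. A *policy* consists of a clock period $T>0$ and symbols $z_1,z_2,\dots$ from a countable alphabet. The symbol $z_k$ may depend on $(\theta_t)_{t\le kT}$ and on private randomness independent of $W$. Silence may be one of the symbols.

A policy is *admissible* if $\theta_{kT}$ is Gaussian given $z_1,\dots,z_k$, for every $k$. The posterior is then $\mathcal N(\hat\theta_t,P_t)$ at all times, with $\dot P_t=2\alpha P_t+I$ between ticks. The rate and the error of a policy are
$$\limsup_{N\to\infty}\frac{\mathsf H(z_1,\dots,z_N)}{NT},\qquad \limsup_{N\to\infty}\frac1{mNT}\int_0^{NT}\mathbb E\operatorname{tr}P_t\,dt .$$
Let $R_m(D)$ be the infimum of the rate over admissible policies with error at most $D$.

*Remark 1:* Noisy sensing reduces to this model. Suppose the sensor sees $dx_t=\theta_tdt+\sigma dW'_t$, with $W'$ an independent Brownian motion. Let $\theta_0\sim\mathcal N(0,\Pi I)$, where $\Pi>0$ solves $1+2\alpha\Pi=\Pi^2/\sigma^2$. The sensor's Kalman–Bucy estimate is $\Pi/\sigma$ times a solution of (3), and its error is $\mathcal N(0,\Pi I)$, independent of its data. For $D>\Pi$, one therefore replaces $D$ by $\sigma^2(D-\Pi)/\Pi^2$.

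We address three questions.

1) What does one Gaussian symbol cost?
2) What is $R_m(D)$?
3) What must a nearly optimal policy look like?

## III. Maximum Likelihood Estimation With Gaussian Symbols

If the input of a quantizer is $\mathcal N(\vartheta,I)$, symbol $j$ has probability $\pi_je^{-|\vartheta|^2/2}\,\mathbb E[e^{\vartheta^\top X}\mid Z=j]$. Gaussian quantizers are therefore exactly those with quadratic log-likelihoods, and for them this probability is
$$\pi_j\exp\left(\mu_j^\top\vartheta-\tfrac12\|\vartheta\|^2_{I-V_j}\right).\tag{4}$$

Consider the model of [1], in which $x_k=H_k^\top\theta+\nu_k$ with $\theta$ constant and $\nu_k$ i.i.d. $\mathcal N(0,\Sigma)$. Let the sensor quantize $\Sigma^{-1/2}(x_k-\tau_k)$, where the reference $\tau_k$ is determined by earlier symbols. Put $\Gamma_k=H_k\Sigma^{-1/2}$ and $B_k=I-V_{z_k}$. By (4), an MLE is
$$\hat\theta_N=\Big[\sum_{k\le N}\Gamma_kB_k\Gamma_k^\top\Big]^\dagger\sum_{k\le N}\Gamma_k\big(\mu_{z_k}+B_k\Sigma^{-1/2}\tau_k\big).$$
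The Fisher information of one symbol at $\vartheta=0$ is $J=\mathbb E\mu_Z\mu_Z^\top=I-\mathbb EV_Z$, against $I$ for the raw input.

We first bound the entropy from below. Write the eigenvalues of $V_Z$ as $e^{-u_i}$ with $u_1\ge\dots\ge u_m\ge0$, and put
$$\xi=|\mu_Z|^2,\qquad b=\operatorname{tr}(I-V_Z).$$

*Lemma 1:* Every Gaussian quantizer satisfies $\mathbb E\xi=\mathbb Eb$, $\ \mathbb E(\xi-b)^2\le4\mathbb Eb$, and
$$\mathsf H(Z)\ge\mathbb E\Big[\sum_iG(u_i)+\tfrac12\xi e^{-u_1}\Big].\tag{5}$$

*Proof:* The variable $|X|^2-m$ has mean zero and variance $2m$. Given $Z$, its mean is $\xi-b$ and its variance is at least $2\operatorname{tr}V_Z^2\ge2m-4b$. This gives the first two claims.

The right side of (2) is at most one at $x=\mu_j+V_j\mu_j$. Hence
$$\log(1/\pi_j)\ge-\tfrac12\log\det V_j+\tfrac12|\mu_j|^2+\tfrac12\mu_j^\top V_j\mu_j .$$
Averaging and using $\mathbb E\xi=\mathbb Eb$ gives (5). ■

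The next two results supply the matching constructions. Their proofs are in the Appendix.

*Lemma 2:* Let $f:\mathbb R^m\to(0,1]$ be $C^1$ with $|\nabla f|\le Lf$, where $L\ge1$, and let $\delta=\mathbb Ef(X)$. Then $f$ is a countable sum of functions of the form (2), with all $V_j\le L^{-2}I$ and, for an absolute constant $C$,
$$\sum_j\pi_j\log(1/\pi_j)\le\delta m\log L+C\sqrt\delta\,m\log(2m).$$

*Proposition 1:* Let $v=e^{-u}$ and $\rho=1-v$. For large $m$ there is a Gaussian quantizer with $V_j\le vI$ for every $j$, with $J\ge\big(\rho+\frac{v-o(1)}m\big)I$, and with
$$\mathsf H(Z)\le mG(u)+\tfrac12\log(m\rho v)+\tfrac{1+v}2+o(1).$$
The estimates are uniform for $v$ in compact subsets of $(0,1)$.

*Theorem 1:* Fix $\rho=1-e^{-u}\in(0,1)$. As $m\to\infty$, the infimum of $\mathsf H(Z)$ over Gaussian quantizers with $J\ge\rho I$ is
$$mG(u)+\tfrac12\log\big(m\rho(1-\rho)\big)+o(1).$$

*Proof:* Put $v=1-\rho$. For the upper bound, fix $\epsilon>0$ and apply Proposition 1 with $\rho-(v-\epsilon)/m$ in place of $\rho$. Then $J\ge\rho I$ for large $m$. The derivative of $G(u)$ with respect to $\rho$ is $(1+v)/(2v)$, so the term $(1+v)/2$ cancels up to $C\epsilon$. Let $\epsilon\to0$.

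For the lower bound, put $v_i=e^{-u_i}$ and $d_i=v_i/v-1-\log(v_i/v)\ge0$. Then
$$2G(u_i)=2G(u)+d_i+(1+1/v)(v-v_i).$$
Since $\mathbb E\sum_iv_i\le mv$, (5) gives
$$2\big(\mathsf H(Z)-mG(u)\big)\ge\mathbb E\Big[\sum_id_i+\xi v_1\Big]\ge\mathbb E\log(1+v\xi),\tag{6}$$
where the last step minimizes $d_1+\xi v_1$ over $v_1>0$.

We may assume $\mathsf H(Z)\le mG(u)+\log m$. As $d_i\ge\frac12(v_i-v)^2$, (6) implies $\mathbb E(b-m\rho)^2\le4m\log m$. Lemma 1 then gives $\mathbb E(\xi-m\rho)^2\le Cm\log m$. Thus $\xi\ge m\rho-m^{3/4}$ except with probability $Cm^{-1/2}\log m$, and the right side of (6) is at least $\log(m\rho v)-o(1)$. ■

## IV. Design of the Optimal Transmission Cycle

Consider a cycle in which a scalar variance grows from $p>0$ to $q>p$ under $\dot x=1+2\alpha x$, and is then reset to $p$ at cost $G(\log(q/p))$. Its duration, error and rate are
$$T(p,q)=\int_p^q\frac{dx}{1+2\alpha x},\qquad D(p,q)=\frac1{T(p,q)}\int_p^q\frac{x\,dx}{1+2\alpha x},\qquad r(p,q)=\frac{G(\log(q/p))}{T(p,q)}.$$

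*Problem 1:*
$$r_*=\min_{0<p<q}r(p,q)\quad\text{s.t. }D(p,q)\le D.$$

Since $G$ is concave, batching is favored, as in inventory control with concave ordering costs [15]. We need a dual certificate for this problem. For $\lambda,\gamma>0$ define
$$w(x)=\frac{\gamma-\lambda x}{1+2\alpha x},\qquad \psi(u)=\sup\Big\{\int_Ew\,dx:\ E\subset(0,\infty),\ \int_E\frac{dx}x=u\Big\},\qquad s=G-\psi .$$

*Lemma 3:* For every $\alpha\ge0$ and $D>0$, Problem 1 has a unique solution $(p_*,q_*)$. Let $u_*=\log(q_*/p_*)$. There are $\lambda,\gamma>0$ with $r_*=\gamma-\lambda D$ for which $\psi$ is nonnegative, bounded and Lipschitz, and
$$s(u_*)=0,\qquad s(u)\ge c\min\{u,(u-u_*)^2\}\quad(u\ge0).\tag{7}$$

*Proof:* First take any $\lambda,\gamma>0$. The supremum defining $\psi(u)$ is attained, uniquely up to null sets, on a set $\{x:xw(x)>\kappa\}$ with $\kappa>0$. This set is the interval between the roots of $\lambda x^2-(\gamma-2\alpha\kappa)x+\kappa$. Its endpoints are therefore $\sqrt{\kappa/\lambda}\,e^{\pm u/2}$, where $\kappa=\kappa(u)$ solves
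$$\gamma=2\alpha\kappa+2\sqrt{\lambda\kappa}\cosh(u/2).\tag{8}$$
Moreover $\psi'=\kappa\le\kappa(0)$ and $0\le\psi\le\int_0^{\gamma/\lambda}w$.

Substitute $G'(u)$ for $\kappa$ in the right side of (8) and subtract (8). This shows that $s'(u)$ is a smooth positive multiple of $F(e^{-u})-\gamma$, where
$$F(v)=\alpha(1+v)+\sqrt{\lambda/2}\,(1+v)^{3/2}v^{-1/2}.$$
The function $F$ is strictly convex, has a positive minimum, and satisfies $F'(1)=\alpha+\sqrt\lambda/2>0$.

Now choose $\gamma=\inf_{p<q}[r(p,q)+\lambda D(p,q)]$. Because
$$T(p,q)\,[r(p,q)+\lambda D(p,q)-\gamma]=G(\log(q/p))-\int_p^qw,$$
this is the largest $\gamma$ for which $s\ge0$. It is at least $\min F>0$. It is less than $F(1)$, since otherwise $s'<0$ just to the right of zero. Hence $s'(0)>0$, and also $s(u)\ge u/2-C$.

If $s$ had no positive zero, we would have $s(u)\ge cu$. By (8), $\partial\kappa/\partial\gamma\le\gamma/(2\lambda)$ for all $u$, so $\gamma$ could then be increased. Thus $s(u_*)=s'(u_*)=0$ for some $u_*>0$.

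Rolle's theorem gives another zero of $s'$ in $(0,u_*)$. By strict convexity of $F$, these are the only zeros of $s'$, and both are simple. So $u_*$ is unique and $s''(u_*)>0$, which proves (7). The only cycle minimizing $r+\lambda D$ is
$$(p_\lambda,q_\lambda)=\sqrt{G'(u_*)/\lambda}\;\big(e^{-u_*/2},e^{u_*/2}\big).$$

It remains to choose $\lambda$. The value $\gamma$ is concave, hence continuous, in $\lambda$, and $e^{-u_*}$ is the smaller of two simple roots of $F=\gamma$. So $D_\lambda=D(p_\lambda,q_\lambda)$ is continuous. As $\lambda\to\infty$, we have $D_\lambda\le F(1)/\lambda\to0$. As $\lambda\to0$, we have $q_\lambda\to\infty$ and $D_\lambda\ge D(0,q_\lambda)\to\infty$.

Pick $\lambda$ with $D_\lambda=D$. Every feasible cycle then has $r(p,q)\ge\gamma-\lambda D$, with equality only at $(p_\lambda,q_\lambda)$. ■

From now on $\lambda,\gamma$ are those of Lemma 3, and
$$T_*=T(p_*,q_*),\qquad\rho_*=1-e^{-u_*}.$$
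Note that $\psi(u_*)=G(u_*)=r_*T_*$.

A sensor can rotate the posterior covariance, so the vector problem does not split into scalar ones. The next lemma handles this, and is the reason $\psi$ was defined over all sets. For $P\ge0$ with eigenvalues $x_1,\dots,x_m$, put $\Phi(P)=\sum_i\int_0^{x_i}w$.

*Lemma 4:* If $P>0$ and the symmetric matrix $V$ has eigenvalues $e^{-u_i}\le1$, then
$$\Phi(P)-\Phi(P^{1/2}VP^{1/2})\le\sum_i\psi(u_i).$$

*Proof:* Pass from $I$ to $V$ by lowering one eigenvalue at a time. After conjugation by $P^{1/2}$, step $i$ subtracts a positive semidefinite matrix of rank at most one and divides the determinant by $e^{u_i}$.

The eigenvalues before and after such a step interlace. The intervals between corresponding ordered eigenvalues therefore have disjoint interiors. Their union $E$ satisfies $\int_Edx/x=u_i$, and $\Phi$ decreases by $\int_Ew\le\psi(u_i)$. ■

## V. Optimal Rate and Necessity of Bursts

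*Theorem 2:* Fix $\alpha\ge0$ and $D>0$. Then $R_m(D)\ge mr_*$ for every $m$, and
$$R_m(D)=mr_*+\frac{\log m}{2T_*}+O(1)\qquad(m\to\infty).$$
The upper bound is attained with clock period $T_*$.

*Proof:* Let $\mathcal N(\hat\theta_k^-,P_k^-)$ be the posterior just before tick $k$. Given the earlier symbols,
$$X_k=(P_k^-)^{-1/2}(\theta_{kT}-\hat\theta_k^-)$$
is standard Gaussian.

1) *Upper bound.* Take $T=T_*$ and apply to each $X_k$ the quantizer of Proposition 1 with $u=u_*$. The posterior stays Gaussian, with
$$\hat\theta_{kT}=\hat\theta_k^-+(P_k^-)^{1/2}\mu_{z_k},\qquad P_{kT}=(P_k^-)^{1/2}V_{z_k}(P_k^-)^{1/2}.\tag{9}$$
By induction $P_k^-\le q_*I$ and $P_{kT}\le p_*I$, so the error is at most $D$. The rate is at most $[mG(u_*)+\frac12\log m+C]/T_*$.

2) *Leading term of the lower bound.* Take any admissible policy with finite rate and error at most $D$. Given the earlier symbols, the functions $\Pr(z_k=j\mid X_k=x)$ form a Gaussian quantizer, whatever memory the sensor uses, and (9) holds for it. For this quantizer put
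$$\Psi=\sum_i\psi(u_i),\qquad S=\sum_is(u_i),\qquad K=\mathsf H(Z)-\mathbb E\Psi .$$
Lemma 1 gives
$$K\ge\mathbb E\big[S+\tfrac12\xi e^{-u_1}\big]\ge0.\tag{10}$$

Between ticks, $\frac d{dt}\Phi(P_t)=\gamma m-\lambda\operatorname{tr}P_t$. At tick $k$, $\Phi$ drops by at most $\Psi_k$, by Lemma 4. Since $\Phi(P_0)=0$ and $\Phi\le Cm$,
$$\liminf_{N\to\infty}\frac1{NT}\sum_{k\le N}\mathbb E\Psi_k\ge m(\gamma-\lambda D)=mr_*.\tag{11}$$
The chain rule for entropy and $K\ge0$ now give $R_m(D)\ge mr_*$.

3) *Logarithmic term.* Fix a tick and a history. Put $y=\xi/(m\rho_*)$ and $\epsilon=m^{-1/2}$, and let $m$ be large. We claim that
$$K\ge(\tfrac12\log m-C)\,\mathbb E\min(2y,1),\tag{12}$$
$$\mathbb E(y-1)^+\le C\epsilon(\mathbb Ey+K),\tag{13}$$
$$\frac{\mathbb E\Psi}{mr_*T_*}\le\mathbb Ey+C\epsilon(\mathbb Ey+K).\tag{14}$$

For (12), let $\chi(\xi)=\inf_{u\ge0}[s(u)+\frac12\xi e^{-u}]$. This function is concave and nondecreasing with $\chi(0)=0$, so $\chi(\xi)\ge\chi(m\rho_*/2)\min(2y,1)$. From $s(u)\ge u/2-C$ we get $\chi(m\rho_*/2)\ge\frac12\log m-C$. Now apply (10).

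For (13), use
$$(y-1)^+\le2\epsilon y+\Big(\frac{\xi-b}{m\rho_*}-\epsilon\Big)^++\frac1m\sum_i\Big(\frac{1-e^{-u_i}}{\rho_*}-1-\epsilon\Big)^+$$
together with $(x-\epsilon)^+\le(x^+)^2/(4\epsilon)$. By Lemma 1, the middle term has mean at most $C\epsilon\,\mathbb Ey$. By (7), the last term is at most $CS/(m\epsilon)=C\epsilon S$, and $\mathbb ES\le K$.

For (14), the function $\psi(u)/(r_*T_*)-(1-e^{-u})/\rho_*$ is bounded and Lipschitz, and vanishes at $0$ and $u_*$. It is thus at most $C\epsilon+C(u-u_*)^2/\epsilon$ when $|u-u_*|\le u_*/2$, and at most $C\min(u,1)$ otherwise. By (7), in both cases it is at most $C\epsilon(1-e^{-u})+Cs(u)/\epsilon$. Sum over the $u_i$, divide by $m$, and use $\mathbb Eb=\mathbb E\xi$.

Finally put $d(y)=\min(y,|y-1|)$, so that
$$\min(2y,1)=y+d(y)-2(y-1)^+ .$$
By (13) and (14),
$$\mathbb E\min(2y,1)\ge(1-C\epsilon)\Big[\frac{\mathbb E\Psi}{mr_*T_*}+\mathbb Ed(y)\Big]-C\epsilon K.$$
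Insert this in (12) and solve for $K$. As $\epsilon\log^2m$ is bounded,
$$K\ge(\tfrac12\log m-C)\Big[\frac{\mathbb E\Psi}{mr_*T_*}+\mathbb Ed(y)\Big].$$
Average over histories and ticks and use (11). The rate is at least
$$mr_*+(\tfrac12\log m-C)\Big[\frac1{T_*}+\limsup_{N\to\infty}\frac1{NT}\sum_{k\le N}\mathbb Ed(y_k)\Big].\tag{15}$$
Since $d\ge0$, this completes the proof. ■

*Remark 2:* A prefix code adds at most $(\log2)/T_*$ to the rate of the policy above. The expansion therefore also holds for expected codeword length, measured in nats.

The leading term does not force all coordinates to be updated together, since a fixed number of coordinate groups could be served in turn. The logarithmic term does. By (9),
$$y_k=\frac1{m\rho_*}\big\|\hat\theta_{kT}-\hat\theta_k^-\big\|^2_{(P_k^-)^{-1}}$$
is the normalized squared jump of the estimate. Let $\iota_k=1$ if $y_k>1/2$, and $\iota_k=0$ otherwise.

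*Theorem 3:* Fix $\alpha\ge0$ and $D>0$. For each $m$, take an admissible policy with any clock period, error at most $D$, and rate $R_m(D)+o(\log m)$. Then, as $m\to\infty$,
$$\limsup_{N\to\infty}\frac1{NT}\sum_{k\le N}\mathbb E|y_k-\iota_k|\to0,\qquad \limsup_{N\to\infty}\Big|\frac1{NT}\sum_{k\le N}\mathbb E\iota_k-\frac1{T_*}\Big|\to0 .$$

*Proof:* Since $|y_k-\iota_k|=d(y_k)$, the first claim follows from (15) and Theorem 2.

By (11), the upper time average of $K$ is at most $(1+o(1))(\log m)/(2T_*)$. By (12) and $\iota_k\le\min(2y_k,1)$, the upper time average of $\mathbb E\iota_k$ is at most $1/T_*+o(1)$. By (14), the lower time average of $\mathbb Ey_k$ is at least $1/T_*-o(1)$. The first claim transfers this bound to $\mathbb E\iota_k$. ■

Thus a nearly optimal policy makes about $1/T_*$ jumps of normalized size one per unit time. The squared jumps of all its other symbols have negligible sum, however many such symbols there are.

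## VI. Examples

### A. Brownian Parameter

For $\alpha=0$, a cycle with error $D$ and $q/p=e^u$ has duration $2D\tanh(u/2)$. Hence
$$r_*=\frac1{4D}\min_{u>0}\,(u+1-e^{-u})\coth\frac u2 .$$
The minimizer solves $(1+e^{-u})\sinh u=u+1-e^{-u}$, so $u_*\approx1.069$. Each message cuts the variance to about $34\%$ of its value.

| Scheme | Rate per coordinate as $m\to\infty$ | Period |
|---|---|---|
| No Gaussian requirement | $0.5/D$ | $\to0$ |
| Exactly Gaussian, short cycles | $1/D$ | $\to0$ |
| Exactly Gaussian, optimal | $\approx0.883/D$ | $\approx0.978D$ |

### B. Unstable Drift in Fixed Dimension

The sequential rate-distortion bound exceeds the data-rate limit $m\alpha$ by only $m/(2D)$. Exact Gaussianity changes the order of this gap, even for $m=1$.

*Corollary 1:* Fix $\alpha>0$ and $m\ge1$. As $D\to\infty$, we have $r_*-\alpha\sim\alpha/\log D$ and, with an absolute constant $C$,
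$$(1-o(1))\frac{m\alpha}{\log D}\le R_m(D)-m\alpha\le C\log(2m)\frac{m\alpha}{\log D}.$$

*Proof:* A cycle of duration $T$ has $u=\log(q/p)\ge2\alpha T$. So $r(p,q)-\alpha\ge(1-e^{-2\alpha T})/(2T)$, which decreases in $T$. Also
$$1+2\alpha D(p,q)=(1+2\alpha p)\frac{e^{2\alpha T}-1}{2\alpha T},$$
so a feasible cycle has $2\alpha T\le(1+o(1))\log D$. This and Theorem 2 give both lower bounds.

The cycle $p=\log D$, $q=D$ is feasible and has $u=2\alpha T+o(1)\sim\log D$. This gives the upper bound on $r_*$. Implement this cycle as in (9), using Lemma 2 with $f\equiv1$ and $L=e^{u/2}$. Each symbol costs at most $mu/2+Cm\log(2m)$, which gives the upper bound on $R_m(D)$. ■

## VII. Concluding Remarks

We determined the rate of exactly Gaussian tracking for isotropic drift in high dimension. In that regime the Gaussian requirement alone leads to intermittent communication, and it fixes both the frequency and the size of the updates.

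The quantizers of Proposition 1 come from exponentially large random codebooks, so efficient constructions remain to be found. The exact value of $R_m(D)$ for fixed $m$ and the case of anisotropic drift are also left open.

## Appendix

*Proof of Lemma 2:* We iterate Gaussian quasi-interpolation [16] on finer and finer lattices.

Let $g$ be the $\mathcal N(0,mI)$ density and $\epsilon=1/(10m)$. By Poisson summation, an $\mathcal N(0,\sigma^2I)$ density with $\sigma^2\ge0.9m$ sums to a number in $[0.99,1.01]$ over any translate of $\mathbb Z^m$. Apply this with $\sigma^2=m/(1\mp\epsilon)$, and use $\epsilon|z|\le\frac1{20}+\epsilon|z|^2/(2m)$. For sums over any such translate we obtain
$$0.8\le\sum_zg(z)e^{-\epsilon|z|}\le\sum_zg(z)e^{\epsilon|z|}\le1.2.\tag{16}$$

Put $f_0=f$, $L_i=(1000m)^iL$ and $\sigma_i=1/(20mL_i)$. For $k\in\mathbb Z^m$ define
$$\phi_{i,k}(x)=\tfrac12f_i(\sigma_ik)\,g(x/\sigma_i-k),\qquad f_{i+1}=f_i-\sum_k\phi_{i,k}.$$
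Suppose that $f_i>0$ and $|\nabla f_i|\le L_if_i$, and write $z=x/\sigma_i-k$. Then $f_i(\sigma_ik)/f_i(x)$ lies between $e^{-\epsilon|z|/2}$ and $e^{\epsilon|z|/2}$. Also $|\nabla g(z)|\le20g(z)e^{\epsilon|z|/2}$. By (16),
$$0.4f_i\le f_{i+1}\le0.6f_i,\qquad|\nabla f_{i+1}|\le241mL_if_i\le L_{i+1}f_{i+1}.$$
By induction, $f=\sum_{i,k}\phi_{i,k}$ everywhere. Each term has the form (2) with covariance $(1+400mL_i^2)^{-1}I\le L^{-2}I$.

To bound the entropy, let
$$l_{i,k}=(i+1)\log2+m\log\coth(\sigma_i/2)+\sigma_i\|k\|_1,$$
so that $\sum_{i,k}e^{-l_{i,k}}=1$. For every $x$,
$$l_{i,k}\le m\log L+C(i+1)m\log(2m)+\sqrt m\,|x|+\sqrt m\,e^{\epsilon|z|/2}.$$
Using (16) and $f_i\le0.6^if$, we get
$$\sum_{i,k}\phi_{i,k}(x)l_{i,k}\le f(x)\big[m\log L+Cm\log(2m)+\sqrt m|x|\big].$$
Take expectations and note that $\mathbb E[f(X)|X|]\le\sqrt{\delta m}$. The log-sum inequality gives $\sum\pi_j\log(1/\pi_j)\le\sum\pi_jl_j+\delta\log(1/\delta)$, and the last term is at most $\sqrt\delta$. ■

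*Proof of Proposition 1:* We build a continuum of Gaussian symbols, sample finitely many of them, and complete the sample by Lemma 2.

1) *A continuum of symbols.* Let $\nu\sim\mathcal N(0,I)$ and $\nu'\sim\mathcal N(0,1)$ be independent of each other and of $X$. Observe
$$Y=\rho X+\sqrt{\rho v}\,\nu,\qquad Y'=Y^\top X+\nu'.$$
Let $\mathbb Q$ be the law of the label $\omega=(Y,Y')$. We have $Y\sim\mathcal N(0,\rho I)$ and $X\mid Y\sim\mathcal N(Y,vI)$. Hence $X\mid\omega\sim\mathcal N(\mu_\omega,V_\omega)$, where, with $a=\rho/v$,
$$A_\omega:=V_\omega^{-1}-I=aI+YY^\top,\qquad\mu_\omega=\Big(1+\frac{v\zeta}{\sqrt{1+v|Y|^2}}\Big)Y.$$
Here $\zeta=(Y'-|Y|^2)/\sqrt{1+v|Y|^2}$ is standard Gaussian and independent of $Y$. In particular $V_\omega\le vI$.

By completing the square, the ratio of the posterior density to the prior density is
$$\ell_\omega(x)=M_\omega\exp\big(-\tfrac12\|x-\tau_\omega\|^2_{A_\omega}\big).$$
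Its peak and height are given by
$$\tau_\omega=\mu_\omega+\frac{\mu_\omega}{a+|Y|^2},\qquad 2\log M_\omega=mu+\log(1+v|Y|^2)+|\mu_\omega|^2+\frac{|\mu_\omega|^2}{a+|Y|^2}.$$
Now $\mathbb E[|\mu_\omega|^2\mid Y]=|Y|^2+v^2|Y|^2/(1+v|Y|^2)$. Jensen's inequality, bounded convergence and rotational symmetry give
$$\mathbb E\log M_\omega\le mG(u)+\tfrac12\log(m\rho v)+\tfrac{1+v}2+o(1),\qquad \mathbb E(I-V_\omega)=\Big(\rho+\frac{v-o(1)}m\Big)I.\tag{17}$$

2) *Location of the peaks.* Let $\mathcal G$ be the set of labels with $\big||Y|^2-m\rho\big|\le m^{3/4}$ and $|\zeta|\le m^{1/4}$. Then $\mathbb Q(\mathcal G^c)\le Ce^{-c\sqrt m}$, and on $\mathcal G$,
$$|\tau_\omega-Y|\le Cm^{1/4},\qquad aI\le A_\omega\le CmI,\qquad cm\le\log M_\omega\le Cm.$$
By Bayes' formula,
$$Q(x):=\int_{\mathcal G}\ell_\omega(x)\,\mathbb Q(d\omega)=\Pr(\omega\in\mathcal G\mid X=x)\le1.$$

Suppose $x$ lies within $m^{1/4}$ of the peak of a label in $\mathcal G$. Then $|x|^2=m\rho+O(m^{3/4})$. Given $X=x$, the variable $|Y|^2$ has mean $m\rho-m\rho^2v+O(m^{3/4})$ and variance $O(m)$. Chebyshev's inequality gives
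$$Q(x)\le C/m\quad\text{for every such }x.\tag{18}$$
This is what allows peaks of height close to one.

3) *Sampling.* Put $\eta=m^{-5}$, $h=1-m^{-1/2}$ and $\beta=e^{-a\sqrt m/2}$. Let $\mathcal P$ be a Poisson process on $\mathcal G$ with intensity $(1-2\eta)h^{-1}M_\omega\,\mathbb Q(d\omega)$. Define $\phi_\omega=h\ell_\omega/M_\omega$, which has the form (2) with $\pi_\omega=h/M_\omega$. We show that the following hold with probability $1-o(1)$.

(i) $\mathcal P$ has at most $e^{Cm}$ points, and their peaks are more than $2m^{1/4}$ apart.

(ii) $U(x):=\sum_{\mathcal P}\min(\phi_\omega(x),\beta)\le(1-2\eta)Q(x)+\eta$ for all $x$.

(iii) If $\varphi(\omega)$ is $1$, $\log M_\omega$, or an entry of $I-V_\omega$, then $\sum_{\mathcal P}\pi_\omega\varphi(\omega)$ is within $m^{-6}$ of its mean $(1-2\eta)\int_{\mathcal G}\varphi\,d\mathbb Q$.

For (i), the total intensity is at most $e^{Cm}$. Two labels with close peaks have $Y$-components within $Cm^{1/4}$ of each other. The density of $Y$ is at most $e^{Cm}$, and a ball of that radius has volume at most $e^{Cm}m^{-m/4}$. The expected number of close pairs is thus at most $e^{Cm}m^{-m/4}\to0$. Markov's inequality gives both assertions.

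For (ii), note that $\mathbb EU(x)\le(1-2\eta)Q(x)\le1$. The exponential formula for Poisson sums gives $\log\mathbb Ee^{t(U(x)-\mathbb EU(x))}\le t^2\beta$ for $0\le t\le1/\beta$. Taking $t=\eta/(4\beta)$,
$$\Pr\{U(x)>\mathbb EU(x)+\eta/2\}\le\exp\big(-\eta^2/(16\beta)\big).$$
Under (i), both $U$ and $\mathbb EU$ are $e^{Cm}$-Lipschitz. A union bound over a net of $e^{O(m^2)}$ points therefore gives $U\le\mathbb EU+\eta$ on the ball $|x|\le m$. Outside this ball, $U\le e^{Cm-am^2/8}\le\eta$.

For (iii), each of the $O(m^2)$ sums has variance at most $Cm^2e^{-cm}$, so Chebyshev's inequality applies.

4) *Completion.* Fix a realization satisfying (i)–(iii), and put $f=1-\sum_{\mathcal P}\phi_\omega$.

If no term exceeds $\beta$ at $x$, then $f(x)\ge\eta$ by (ii). If some term does, then $x$ is within $m^{1/4}$ of its peak, and by (i) there is only one such term. In that case (ii) and (18) give
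$$f(x)\ge1-h-C/m-\eta\ge\eta.$$
Thus $\eta\le f\le1$ everywhere, and $|\nabla f|\le Lf$ with $L=e^{Cm}$. By (iii), $\mathbb Ef(X)=O(m^{-5})$.

Lemma 2 splits $f$ into further symbols. They have covariance at most $L^{-2}I\le vI$ and contribute $o(1)$ to the entropy. Together with $\mathcal P$ they form a Gaussian quantizer. By (iii) and $\log M_\omega\ge0$,
$$\mathsf H(Z)\le\mathbb E\log M_\omega+\log(1/h)+o(1),\qquad J\ge\mathbb E(I-V_\omega)-O(m^{-5})I.$$
The proposition follows from (17). ■

## References

[1] D. Han, K. You, L. Xie, J. Wu, and L. Shi, "Optimal parameter estimation under controlled communication over sensor networks," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] A. Ribeiro, G. B. Giannakis, and S. I. Roumeliotis, "SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations," *IEEE Trans. Signal Process.*, vol. 54, 2006.

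[4] R. T. Sukhavasi and B. Hassibi, "The Kalman like particle filter: Optimal estimation with quantized innovations/measurements," arXiv:0909.0996, 2009.

[5] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[6] A. Khina, V. Kostina, A. Khisti, and B. Hassibi, "Tracking and control of Gauss–Markov processes over packet-drop channels with acknowledgments," arXiv:1702.01779, 2017.

[7] T. Cuvelier, R. Ogden, and T. Tanaka, "Minimum bitrate neuromorphic encoding for continuous-time Gauss–Markov processes," arXiv:2309.06504, 2023.

[8] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[9] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

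[10] M. Hegazy and C. T. Li, "Randomized quantization with exact error distribution," in *Proc. IEEE Inf. Theory Workshop*, 2022.

[11] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[13] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014.

[14] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[15] E. L. Porteus, "On the optimality of generalized (s, S) policies," *Manage. Sci.*, vol. 17, 1971.

[16] V. Maz'ya and G. Schmidt, "On approximate approximations using Gaussian kernels," *IMA J. Numer. Anal.*, vol. 16, 1996.
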